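# Optimum Convex Polytopes, Toll Points, and the Limits of Approximation in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $m$ points with weights of arbitrary sign, not necessarily in general position, we seek a convex set enclosing the largest total weight. In the plane this problem has a polynomial-time algorithm and a compact extended formulation. We show that in three dimensions it is NP-hard to approximate within $m^{1-\varepsilon}$ for every fixed $\varepsilon>0$, even with weights $\pm1$. Unless P = NP, this gives a negative answer to the question of Abam, Lavasani and Pankratov whether a constant factor is possible. We also determine, up to logarithmic factors in the exponent, the worst-case size of a linear extended formulation that approximates the three-dimensional problem within a factor $\rho$. For $1\le\rho\le cm/\log^2m$, with $c>0$ an absolute constant, it lies between $2^{\Omega(\sqrt{m/\rho}/\log m)}$ and $2^{O(\sqrt{m/\rho}\,\log m)}$. Under the Exponential Time Hypothesis, the same trade-off holds for running time when $\rho=m^\alpha$ with fixed $0\le\alpha<1$.

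**Keywords:** convex subsets, convex polytopes, extended formulation, hardness of approximation, dynamic programming

**AMS 2010 Mathematics Subject Classification:** 90C27, 90C57, 90C60, 68U05

## 1 Introduction

Let $X$ be a set of $m$ points in $\mathbb R^d$, not necessarily in general position. A subset $S\subseteq X$, possibly empty, is *convex* if $S=X\cap\operatorname{conv}S$. Given weights $f\in\mathbb R^X$, the *Optimum Convex Subset Problem* asks for a convex subset of maximum weight $f(S)=\sum_{x\in S}f_x$. We denote this maximum by $\operatorname{opt}(X,f)$. The problem arises in clustering and data mining (see [3, 6]). We study two questions about it in dimension three.

(i) *Approximation algorithms*: The planar problem is solved in $O(m^3)$ time by the dynamic program of Eppstein et al. [6], as adapted by Bautista-Santiago et al. [3]. Abam, Lavasani and Pankratov [1] show that it is NP-hard for $d=3$, and NP-hard to approximate within $m^{1/2-\varepsilon}$ for $d\ge4$. Their reduction for $d=3$ starts from stable sets in planar graphs and does not exclude an approximation scheme. They ask whether a constant factor can be achieved for $d=3$ [1, Open Problem 2].

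(ii) *Extended formulations*: Let $P(X)$ be the convex hull of the characteristic vectors $\chi^S$ of the convex subsets. Queyranne and Wolsey [15] describe $P(X)$, for planar $X$, as the projection of a linear system of size $O(m^3)$. In space one may hope for at least a good relaxation. Call a linear system, with any number of additional variables, a *$\rho$-approximate formulation* if its projection $Q$ on $\mathbb R^X$ satisfies
$$P(X)\subseteq Q\subseteq\rho P(X)$$
(cf. [4]). Its optimum is then between $\operatorname{opt}(X,f)$ and $\rho\operatorname{opt}(X,f)$ for every $f$. Its *size* is the number of its inequalities.

We show that for $d=3$, and hence for all $d\ge3$, the problem is NP-hard to approximate within $m^{1-\varepsilon}$ for every fixed $\varepsilon>0$ (Theorem 7). The best set of at most one point already achieves the factor $m$. We also show, with no complexity assumption, that the worst-case size of a $\rho$-approximate formulation for $d=3$ is exponential in $\sqrt{m/\rho}$, up to a factor $\log m$ either way in the exponent (Theorem 8). This holds for $\rho$ up to a small constant times $m/\log^2m$.

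Both lower bounds come from one point set. It contains many copies of a planar feasibility problem, together with negative *toll points* that cancel the weight collected in any copy that is not completely solved. The difficulty is that a thin convex set may slip past the tolls. We arrange the points so that no convex set evades more than $\log^2m$ of the tolls it owes.

In Section 2 we represent convex polytopes as paths in an acyclic digraph, which gives the upper bounds. In Section 3 we construct the point set. In Section 4 we derive the lower bounds. Section 5 contains some remarks. Logarithms are to base 2.

## 2 Convex Polytopes as Paths in an Acyclic Digraph

We assemble the boundary of a polytope one triangle at a time. Two known ideas are involved: dynamic programming over planar separators [9, 12], and the certification of convexity by local tests together with a single ray, due to Mehlhorn et al. [13].

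Suppose that $X\subset\mathbb R^3$ is full-dimensional. Take as origin the centroid of four affinely independent points of $X$. A point is *generic* if it lies in no plane spanned by two linearly independent vectors of $X$. Fix a generic point $\xi$; one of the points $(1,s,s^2)$, $s=0,\dots,m^2$, will do.

A *triangle* is a linearly independent triple $\tau\subseteq X$. Let $C_\tau$ be the cone it generates and $\psi_\tau$ the linear function equal to 1 on $\tau$. Put
$$T(\tau)=\{x\in X:\ \psi_\tau(x)\le1,\text{ and }x+s\xi\in C_\tau\text{ for all small }s>0\}.$$
Triangles $\tau=\{a,b,c\}$ and $\tau'=\{a,b,c'\}$ *fit along* the edge $\{a,b\}$ if $c$ and $c'$ lie on opposite sides of the plane spanned by $a,b$, and $\psi_\tau(c')\le1$. Since $\psi_\tau-\psi_{\tau'}$ vanishes on this plane, the inequality says that each of the two functions is at least the other on its own side. Fitting is therefore symmetric.

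A *flag* is a triangle together with one of its edges. A *shell* is a list of triangles, repetitions allowed, such that

(i) its flags can be paired so that the two flags in a pair have the same edge, and their triangles fit along it; and

(ii) exactly one triangle in the list has $\xi$ in its cone.

**Lemma 1.** *For every shell, $\sum_\tau\chi^{T(\tau)}$ is the characteristic vector of the convex subset $\{x\in X:\psi_\tau(x)\le1\text{ for all }\tau\text{ in the shell}\}$.*

*Proof.* Call a segment *generic* if its ends are generic and it misses every line spanned by a vector of $X$. A generic point can be joined by a generic segment to some point of any nonempty open set.

A generic segment enters or leaves a cone only by crossing the relative interior of a two-dimensional face. There it leaves or enters, respectively, the cone of the paired flag. Thus its two ends lie in the same number of cones of the shell. By (ii), every generic point lies in exactly one.

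Let $\tau,\sigma$ be in the shell and let $x\in C_\tau$ be generic. Join $x$ by a generic segment to a point $x'\in C_\sigma$. Along this segment, let $\psi$ equal $\psi_{\tau'}$ in each cone $C_{\tau'}$. Consecutive triangles fit, so near each breakpoint $\psi$ is the maximum of two linear functions. Hence $\psi$ is convex. As it agrees with $\psi_\sigma$ near $x'$, we get $\psi_\tau(x)\ge\psi_\sigma(x)$. By continuity, $\psi_\tau=\max_\sigma\psi_\sigma$ on $C_\tau$.

Finally, for each $x\in X$ there is exactly one $\tau$ in the shell with $x+s\xi\in C_\tau$ for all small $s>0$. Then $x\in C_\tau$, so $x\in T(\tau)$ if and only if $\max_\sigma\psi_\sigma(x)\le1$. $\square$

Conversely, let $S$ be a convex subset whose hull has the origin in its interior. Triangulating the facets of $\operatorname{conv}S$ by diagonals gives a shell of at most $2m$ triangles, for which the set in Lemma 1 is $S$. The adjacency graph of these triangles is planar and cubic.

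A planar graph on $q$ nodes can be split, by removing $O(\sqrt q)$ nodes, into two nonadjacent parts of at most $2q/3$ nodes each [12]. Order each part recursively and place the removed nodes between them. This orders our triangles so that at most $W=O(\sqrt m)$ adjacencies join any initial segment to the rest.

Now define an acyclic digraph with nodes $(i,F,\beta)$. Here $0\le i\le2m$, $\beta\in\{0,1\}$, and $F$ is a set of at most $W$ flags that await pairing. There is an arc with label $\tau$ from $(i,F,\beta)$ to $(i+1,F',\beta')$ if

- $\beta'=\beta+1$ when $\xi\in C_\tau$, and $\beta'=\beta$ otherwise; and
- $F'$ arises from $F$ as follows: for each edge $e$ of $\tau$, either delete a flag $(\tau',e)$ such that $\tau'$ fits $\tau$ along $e$, or insert the flag $(\tau,e)$, which must not already be present.

The labels of any path from $(0,\emptyset,0)$ to a node $(i,\emptyset,1)$ form a shell. Every set $S$ as above arises from such a path. The digraph has $m^{O(\sqrt m)}$ arcs. Its unit flow polytope is integral, and we map it to $\mathbb R^X$ by assigning the vector $\chi^{T(\tau)}$ to each arc with label $\tau$.

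**Theorem 2.** *Let $X\subset\mathbb R^3$ have $m\ge2$ points and let $1\le\rho\le m$. Then $X$ has a $\rho$-approximate formulation of size $2^{O(\sqrt{m/\rho}\,\log m)}$. For rational data, a convex subset of weight at least $\operatorname{opt}(X,f)/\rho$ can be found in time $2^{O(\sqrt{m/\rho}\,\log m)}$ times a polynomial in the input length.*

*Proof.* First let $\rho=1$. The digraphs for the $O(m^4)$ choices of origin account for all full-dimensional convex subsets. The other nonempty convex subsets lie in $O(m^3)$ planes, where we use the planar formulation and algorithm in [15]. Balas's formulation for a union of polytopes [2] combines these pieces with the zero vector. To optimize, find a longest path in each digraph, solve the planar problems, and keep the best result.

For general $\rho$, sort $X$ lexicographically and cut it into $r=\lfloor\rho\rfloor$ consecutive groups $X_1,\dots,X_r$ of at most $3m/\rho$ points each. Lexicographic intervals are convex, so every convex subset of $X_i$ is convex in $X$. Also, every convex subset of $X$ meets $X_i$ in a convex subset of $X_i$. Since $0\in P(X)$,
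$$P(X)\subseteq P(X_1)\times\dots\times P(X_r)\subseteq rP(X)\subseteq\rho P(X).$$
Apply the exact result to each group. For the algorithm, return the best of the $r$ solutions. $\square$

## 3 Boards, Blockers and Tolls

### 3.1 From labeling problems to boards

Consider an $N\times N$ array of *squares*, where $N$ is a power of 2. A *labeling* $\ell$ assigns a bit to every side, with adjacent squares sharing the bit of their common side. Each square thus shows a *pattern* in $\{0,1\}^4$. A *list system* $L$ gives each square $(i,j)$ a set $L_{ij}$ of allowed patterns. Let $\operatorname{viol}_L(\ell)$ be the number of squares whose pattern is not allowed. We call $L$ *feasible* if $\operatorname{viol}_L(\ell)=0$ for some $\ell$.

We first recast this problem in terms of pairwise conflicts. A *board* is a square array of *cells*, each with one, two or three *options*. A *blank* cell has a single option, which claims nothing. In any other cell, each option *claims* one side or two adjacent sides of the cell, and no side is claimed by two options of that cell. No side on the boundary of the board is claimed.

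Two options *conflict* if they belong to the same cell, or if they belong to adjacent cells and both claim the common side. A *selection* is a conflict-free set containing one option of every cell.

**Lemma 3.** *There is a constant $k\ge16$, a power of 2, with the following property. For every $N$ one can construct in polynomial time a $kN\times kN$ board with a marked option $a(i,j,\sigma)$ for each square $(i,j)$ and pattern $\sigma$. The marked options lie in distinct cells, each having two options, and*

*(a) for every labeling there is a selection that contains $a(i,j,\sigma)$ if and only if square $(i,j)$ shows $\sigma$;*

*(b) for every selection there is a labeling such that the selection contains $a(i,j,\sigma)$ whenever square $(i,j)$ shows $\sigma$.*

The proof uses standard planar satisfiability gadgets and is given in the Appendix.

### 3.2 The point set

Let $t$ be a power of 4. Arrange $t$ *copies* of this board in a $\sqrt t\times\sqrt t$ array. Their cells are the unit squares of $[0,n]^2$, where $n=kN\sqrt t\ge16$. Put
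$$h=2\log n,\qquad\eta=n^{-3},\qquad\gamma=n^{-14}.$$
Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces.

Bisect $[0,n]^2$ recursively, by vertical lines at odd steps and horizontal lines at even steps. This gives a binary tree of rectangles. The copies are its nodes of depth $\log t$, and the cells are its nodes of depth $h$. Attach the options of each cell as its children, at depth $h+1$. Write $v_i$ for the ancestor of depth $i$ of a node $v$, counting $v$ as its own ancestor.

We use slightly perturbed normals of the bisecting lines:
$$d_i=(1,i\eta)\ \text{ for odd }i,\qquad d_i=(i\eta,1)\ \text{ for even }i\qquad(1\le i\le h).$$
The perturbation ensures that
$$\eta\le|\det(d_i,d_j)|\le1\qquad\text{for }i\ne j.\tag{1}$$

Each node $v$ other than the root receives a vector $g(v)\in\mathbb R^3$.

- Let $v$ have depth $i\le h$, and let its parent be bisected by the line $y_1=c$ or $y_2=c$. Then $g(v)=\pm(d_i,-c)$, with the plus sign if $v$ is the right or upper half. Siblings thus receive opposite vectors.
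- Let $a$ be an option of a cell $C$ with center $y^C$, and let $u_a$ be the sum of the outer unit normals of the sides it claims. Then $g(a)=(u_a,-u_a\cdot y^C)$.

In all cases $\|g(v)\|\le2n$. For a node $v$ of depth $j$, define
$$p(v)=\sum_{i=1}^j\gamma^{2i}g(v_i),\qquad q(v)=p(v)-\gamma^{2j+1}e_3,$$
where $e_3=(0,0,1)$. The set $X=X(N,t)$ consists of

(i) the *option points* $p(a)$, for all options $a$;

(ii) the *blockers* $\frac12(p(a)+p(b))$, for all conflicting pairs $a,b$; and

(iii) the *tolls* $q(v)$, for all nodes $v$ whose depth $j$ satisfies $\log t\le j<h$.

Blockers at midpoints of edges were used by Knauer and Werner [10] and in [1]. The rapidly decreasing scales are in the spirit of the Erdős–Szekeres sets without large convex polygons [7].

If the ancestors of two options $a,b$ first differ at depth $i$, then
$$p(a)-p(b)=\gamma^{2i}\bigl(g(a_i)-g(b_i)+w\bigr),\qquad\|w\|\le5n\gamma^2\le\gamma.\tag{2}$$
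For $y\in[0,n]^2$ define the linear function $\varphi_y(x)=y_1x_1+y_2x_2+x_3$. Say that $a$ *beats* $b$ at $y$ if $\varphi_y(p(a))>\varphi_y(p(b))$.

For a node $v$ of depth between 1 and $h$, the value $\varphi_y(g(v))$ is within $h\eta n\le1/16$ of the signed distance from $y$ to the line bisecting its parent, counted positive on the side of $v$. For an option $a$ of $C$, we have $\varphi_y(g(a))=u_a\cdot(y-y^C)$. Since $|\varphi_y(w)|<1/8$ in (2), option $a$ beats $b$ at $y$ in each of the following cases:

**(B1)** $i\le h$, and $y$ lies on the side of $a_i$ at distance at least $1/4$ from the line between $a_i$ and $b_i$;

**(B2)** $a$ and $b$ belong to the same cell $C$, and $(u_a-u_b)\cdot(y-y^C)\ge1/4$.

**Lemma 4.** *The option points are distinct vertices of their convex hull, and every conflicting pair spans an edge of this hull.*

*Proof.* If option $a$ claims a side with outer unit normal $\nu$, then
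$$\nu\cdot u_a=1,\qquad\nu\cdot u_c\le0\ \text{ for the other options }c\text{ of its cell}.\tag{3}$$
So the at most three vectors $u_a$ of a cell are distinct and in convex position, hence affinely independent. At $y=y^C$ the options of $C$ tie, and by (B1) they beat all other options. They are therefore the vertices of a face that is a simplex. This proves the first claim, and the second for pairs within a cell.

Now let $a$ and $b$ claim the common side of their cells $C$ and $C'$. Let $y^0$ be the midpoint of this side and $\nu$ its unit normal pointing into $C'$. Consider $y=y^0+s\nu$ with $|s|\le1/4$. Let $i$ be the first depth with $a_i\ne b_i$. The line between $a_i$ and $b_i$ contains the common side.

We claim that any third option $c$ is beaten at $y$ by $a$ or by $b$. By symmetry we may assume $c_i\ne b_i$. The ancestors of $a$ and $c$ then first differ at a depth $j\ne i$.

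Suppose $j\le h$. The line between $a_j$ and $c_j$ is a grid line that does not contain the common side. Indeed, if $j<i$ it does not separate $C$ from $C'$, and if $j>i$ it meets the interior of $a_i$. Hence $y$ lies on the side of $C$ at distance at least $1/2$, and (B1) applies. If $j=h+1$, then $y-y^C=(\frac12+s)\nu$, and (B2) applies by (3). This proves the claim.

By (B1), $a$ beats $b$ for $s=-1/4$, and $b$ beats $a$ for $s=1/4$. They tie for some intermediate $s$, and there they are the only maximizers of $\varphi_y$ among the option points. $\square$

Consequently, for any set $A$ of options, $\operatorname{conv}p(A)$ contains no option point outside $p(A)$. It contains a blocker if and only if $A$ contains both of its options.

All the listed points of $X$ are distinct. For option points and blockers this follows from Lemma 4. Moreover, each listed point has the form $\sum_i\gamma^iw_i$ with $w_i\in\frac\eta2\mathbb Z^3$ and $\|w_i\|\le2n$. Such an expansion is unique because $5n\gamma<\eta/2$. Only tolls have an odd term, and the expansion of $q(v)$ determines $v$.

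There are $n^2-t$ tolls, between $n^2$ and $3n^2$ option points, and at most $5n^2$ blockers. Thus
$$n^2\le|X|\le9n^2.$$
The coordinates are rationals with $O(\log^2n)$ bits.

### 3.3 Few tolls can be evaded

A set $A$ of options *touches* a node if it contains a descendant of that node. The next lemma is the main geometric step. Recall that $h=\log n^2$.

**Lemma 5.** *For every set $A$ of options, at most $h^2$ of the touched nodes $v$ of depth less than $h$ have $q(v)\notin\operatorname{conv}p(A)$.*

*Proof.* Let $d(v_i)=\pm d_i$ denote the first two coordinates of $g(v_i)$. For a touched node $v$ of depth $j<h$, put
$$I(v)=\{i\in\{1,\dots,j\}:\text{the sibling of }v_i\text{ is touched}\}.$$
Call $v$ *exposed* if there is a *witness* $\theta\in\mathbb R^2$ with $\theta\cdot d(v_i)>0$ for all $i\in I(v)$.

We first count the exposed nodes. For $j\ge1$, the lines $\theta\cdot d_i=0$, $i\le j$, cut the plane into $2j$ open sectors. Every exposed node of depth $j$ has a witness in one of them. If two touched nodes $v,v'$ of depth $j$ first differ at depth $i$, then $i\in I(v)\cap I(v')$ and $d(v_i)=-d(v'_i)$. So they cannot have witnesses in the same sector. Including the root, there are at most $1+\sum_{j=1}^{h-1}2j\le h^2$ exposed nodes.

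It remains to show that $q(v)\in\operatorname{conv}p(A)$ when $v$ is touched but not exposed. By Gordan's and Carathéodory's theorems, 0 is a convex combination of at most three vectors $d(v_i)$ with $i\in I(v)$. By (1), three are needed, say with indices $i_1,i_2,i_3$.

Let $G$ be the matrix with columns $g(v_{i_1}),g(v_{i_2}),g(v_{i_3})$. The cofactors of its last row span the kernel of its first two rows, so they all have the same sign. Let $\lambda$ be the vector of their absolute values. Then
$$\eta\le\lambda_r\le1,\qquad G\lambda=Ze_3,\qquad|Z|=|\det G|.$$
Take $y$ to be the center of a cell inside $v$. Each $\varphi_y(g(v_{i_r}))$ is at least $7/16$, so $Z=\varphi_y(G\lambda)\ge\eta$.

The entries of $G$ are bounded in absolute value by 1 in the first two rows and by $n$ in the last. Hence $Z\le3n$, all cofactors are bounded by $2n$, and
$$\|G^{-1}\|\le6n^4,\qquad\mu:=G^{-1}e_3=\lambda/Z\in[\tfrac13n^{-4},\,n^3]^3.\tag{4}$$

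Choose $a^0\in A$ below $v$. For $r=1,2,3$, choose $a^r\in A$ below the sibling of $v_{i_r}$. By (2) and the definition of $q(v)$,
$$p(a^0)-p(a^r)=2\gamma^{2i_r}g'_r,\qquad p(a^0)-q(v)=\gamma^{2j+1}(e_3+w),$$
where $\|g'_r-g(v_{i_r})\|\le\gamma$ and $\|w\|\le3n\gamma$.

The matrix $G'$ with columns $g'_r$ satisfies $\|G'-G\|\le3\gamma$. By (4) it is invertible, with $\|G'^{-1}\|\le12n^4$. Let $\mu'=G'^{-1}(e_3+w)$. Then
$$\|\mu'-\mu\|=\bigl\|G'^{-1}\bigl(w-(G'-G)\mu\bigr)\bigr\|\le72n^7\gamma<\tfrac13n^{-4}.$$
Thus $0<\mu'_r\le2n^3$, and
$$q(v)=p(a^0)+\sum_{r=1}^3\tfrac12\,\mu'_r\,\gamma^{2(j-i_r)+1}\bigl(p(a^r)-p(a^0)\bigr).$$
The three coefficients are positive. Since $i_r\le j$, each is at most $n^3\gamma<1/3$. So $q(v)$ lies in the convex hull of $p(a^0),\dots,p(a^3)$. $\square$

A list system $L$ defines weights $f^L$ on $X$ as follows. Blockers and tolls have weight $-1$. In every copy, the marked options $a(i,j,\sigma)$ with $\sigma\notin L_{ij}$ have weight 0. All other options have weight 1.

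**Proposition 6.** *(a) For every labeling $\ell$ there are a convex subset $S_\ell$ of $X$ and an integer $\kappa_\ell\ge0$ such that, for every list system $L$,*
$$f^L(S_\ell)=t\bigl(1-\operatorname{viol}_L(\ell)\bigr)+\kappa_\ell.$$
*In particular, $\operatorname{opt}(X,f^L)\ge t$ if $L$ is feasible.*

*(b) If $L$ is infeasible, then $\operatorname{opt}(X,f^L)\le h^2$.*

*Proof.* (a) Let $A$ consist of the selection of Lemma 3(a) in every copy, and let $S_\ell=X\cap\operatorname{conv}p(A)$. By Lemma 4, $S_\ell$ consists of $p(A)$ and some of the $n^2-t$ tolls. The weight of $p(A)$ is $n^2-t\operatorname{viol}_L(\ell)$. Take $\kappa_\ell$ to be the number of tolls outside $S_\ell$.

(b) Let $S$ be a convex subset. Start with its options of weight 1. While two of the remaining options conflict, discard one of them and charge it to their blocker, which lies in $S$. No blocker is charged twice. We end with a conflict-free set $A$ such that
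$$f^L(S)\le|A|-(\text{number of tolls in }S).\tag{5}$$

Consider a copy touched by $A$. Its touched nodes of depth at most $h$ form a binary tree. The leaves are cells, each containing exactly one option of $A$. If $b$ nodes of this tree have two children, there are $b+1$ leaves.

Some cell of the copy is untouched. Otherwise $A$ would contain a selection with no option of weight 0, and $L$ would be feasible by Lemma 3(b). Therefore some node of the tree has exactly one child. So the tree has at least $b+1$ non-leaf nodes, and each of them has a toll.

Summing over the copies, at least $|A|$ touched nodes have tolls. By Lemma 5, all but at most $h^2$ of these tolls lie in $\operatorname{conv}p(A)$, and hence in $S$. Now (5) gives $f^L(S)\le h^2$. $\square$

## 4 Lower Bounds

### 4.1 Approximation Algorithms

A 3-SAT formula with at most $N$ variables and at most $N$ clauses is encoded by the following list system. In every square the top and bottom bits must agree, so column $j$ carries a value for variable $j$. In the row of clause $i$, the leftmost bit must be 0 and the rightmost bit must be 1. The right bit of square $(i,j)$ must be 1 exactly when its left bit is 1 or the value in column $j$ satisfies clause $i$. This system is feasible if and only if the formula is satisfiable.

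By the sparsification lemma [8], the Exponential Time Hypothesis (ETH) implies that such formulas cannot be decided in time $2^{o(N)}$. We obtain our main algorithmic result.

**Theorem 7.** *Fix $0\le\alpha<1$ and $K\ge1$. For $m$ rational points in $\mathbb R^3$ with weights $\pm1$, approximating the Optimum Convex Subset Problem within a factor $Km^\alpha$ is NP-hard. Under ETH, it cannot be done in time $2^{o(m^{(1-\alpha)/2}/\log m)}$, even when the coordinates have $O(\log^2m)$ bits.*

*Proof.* Encode a formula by a list system $L$ as above. Let $t$ be the least power of 4 with
$$t>K(9n^2)^\alpha h^2,\qquad\text{where }n^2=k^2N^2t\text{ and }h=\log n^2.$$
Such a $t$ exists because $\alpha<1$.

Delete the points of weight 0 from $(X(N,t),f^L)$. This does not change the optimum, which is the largest weight enclosed by a convex set. Every cell keeps an option, so the number $m$ of remaining points satisfies $n^2\le m\le9n^2$.

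The minimality of $t$ gives $t=O(m^\alpha\log^2m)$. Hence
$$m^{1-\alpha}/\log^2m=O(N^2).\tag{6}$$
In particular, the instance is constructed in time polynomial in $N$.

By Proposition 6, a solution within a factor $Km^\alpha$ of the optimum has weight greater than $h^2$ if and only if the formula is satisfiable. This proves NP-hardness. By (6), an algorithm with the stated running time would decide satisfiability in time $2^{o(N)}$. $\square$

For comparison, Theorem 2 achieves the factor $m^\alpha$ on these instances in time $2^{O(m^{(1-\alpha)/2}\log m)}$.

### 4.2 Approximate Formulations

The set $X(N,t)$ does not depend on the lists, so a formulation for it must handle all list systems at once. We exploit this with lists that describe perfect matchings.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. For a set $U$ of nodes of the complete graph $K_N$, let $\delta(U)$ be the set of edges with exactly one end in $U$. We use the following strengthening of Rothvoß's theorem [16], due to Braun and Pokutta [5, Theorems 2.8 and 3.1, with $\varepsilon=1/2$].

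> *For even $N$, consider the matrix whose rows are the node sets $U$ of odd cardinality, whose columns are the perfect matchings $M$ of $K_N$, and whose entries are $|M\cap\delta(U)|-\frac12$. Its nonnegative rank is $2^{\Omega(N)}$.*

Number the rows of the array from the top and the columns from the left. For each odd set $U$, let $L(U)$ impose the following conditions:

- the top bits in row 1 are 0, and the right bits in column $N$ are 1;
- in square $(i,i)$, the right bit equals the top bit;
- in square $(i,j)$ with $i<j$, the differences right minus left and bottom minus top have a common value $x_{ij}\in\{0,1\}$;
- $x_{ij}=0$ if $\{i,j\}\in\delta(U)$.

Follow column $i$ down to the diagonal, and then row $i$ to the right. Under the first three conditions, the bits along this route are the partial sums in
$$\sum_{j<i}x_{ji}+\sum_{j>i}x_{ij}=1.$$
So $x$ is a perfect matching. Every perfect matching meets $\delta(U)$, and hence $L(U)$ is infeasible.

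Conversely, a perfect matching $M$ defines a labeling $\ell(M)$ by these partial sums, with all other bits 0. It satisfies the first three conditions, and
$$\operatorname{viol}_{L(U)}(\ell(M))=|M\cap\delta(U)|.$$

Let $\operatorname{size}(m,\rho)$ be the least $R$ such that every set of at most $m$ points in $\mathbb R^3$ has a $\rho$-approximate formulation of size at most $R$. We can now state our main polyhedral result.

**Theorem 8.** *There are absolute constants $c,C>0$ such that, whenever $m\ge2$ and $1\le\rho\le cm/\log^2m$,*
$$c\,\frac{\sqrt{m/\rho}}{\log m}\ \le\ \log\operatorname{size}(m,\rho)\ \le\ C\sqrt{m/\rho}\,\log m.$$
*The lower bound holds even if the factor $\rho$ is required only for weights in $\{-1,0,1\}$.*

*Proof.* The upper bound follows from Theorem 2.

For the lower bound, let $t$ be the least power of 4 with $t\ge2\rho\log^2m$. Let $N$ be the largest power of 2 with $9k^2N^2t\le m$. Then
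$$N\ge\frac{\sqrt{m/\rho}}{17k\log m},$$
and $N$ exceeds any prescribed constant if $c$ is small enough. The set $X=X(N,t)$ has at most $m$ points, and $h\le\log m$.

Consider a $\rho$-approximate formulation for $X$ with $R$ inequalities, and let $z\in\mathbb R^X$ denote its original variables. By Proposition 6(b), for every odd $U$ it implies
$$f^{L(U)}\cdot z\le\rho h^2\le t/2.$$

We now use Yannakakis's factorization argument [17]. By Farkas's lemma, on the feasible region $t/2-f^{L(U)}\cdot z$ equals a nonnegative constant plus a nonnegative combination of the $R$ slacks. The coefficients depend only on $U$. For each $M$, evaluate this identity at a fixed feasible point that projects to $\chi^{S_{\ell(M)}}$. It follows that the matrix with entries $t/2-f^{L(U)}(S_{\ell(M)})$ has nonnegative rank at most $R+1$.

By Proposition 6(a),
$$\Bigl(\tfrac t2-f^{L(U)}(S_{\ell(M)})\Bigr)+\kappa_{\ell(M)}=t\Bigl(|M\cap\delta(U)|-\tfrac12\Bigr).\tag{7}$$
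The term $\kappa_{\ell(M)}$ is nonnegative and independent of $U$, so it adds at most one to the nonnegative rank. The theorem of Braun and Pokutta now gives $R+2\ge2^{\Omega(N)}$. $\square$

Taking $\rho$ to be a small constant times $m/\log^4m$ gives the following consequence. It applies in particular to the linear relaxation of any compact mixed-integer model.

**Corollary 9.** *For every fixed $b$ and all large $m$, there is a set of at most $m$ points in $\mathbb R^3$ for which every $\rho$-approximate formulation of size at most $m^b$ has $\rho=\Omega(m/\log^4m)$.*

## 5 Concluding Remarks

The planarity of the boundary of a three-dimensional polytope leads to path formulations of subexponential size. It does not lead to good approximations of polynomial size. Up to logarithmic factors in the exponent, the best worst-case formulation with factor $\rho$ simply cuts the points into $\lfloor\rho\rfloor$ groups and describes each group exactly.

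Identity (7) does not depend on the type of formulation. A recent preprint [14] states that the matrix on its right-hand side also has positive semidefinite rank $2^{\Omega(N)}$. That is the ingredient needed to carry the argument over to semidefinite formulations. None of the results above relies on it.

We leave open the gap of $\log^2m$ between the exponents in Theorem 8, and the corresponding trade-off in dimension four and above. Finally, good solutions of our instances contain many negative points. The lower bounds therefore do not apply to the monochromatic islands of [3], in which such points are forbidden.

## References

[1] M. A. Abam, A. M. Lavasani, and D. Pankratov, *Maximum weight convex polytope*, arXiv:2207.12915 (2022).

[2] E. Balas, *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Applied Mathematics **89** (1998), 3–44.

[3] C. Bautista-Santiago, J. M. Díaz-Báñez, D. Lara, P. Pérez-Lantero, J. Urrutia, and I. Ventura, *Computing optimal islands*, Operations Research Letters **39** (2011), 246–251.

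[4] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, Mathematics of Operations Research **40** (2015), 756–772.

[5] G. Braun and S. Pokutta, *The matching problem has no fully polynomial size linear programming relaxation schemes*, IEEE Transactions on Information Theory **61** (2015); theorem numbers refer to arXiv:1403.6710.

[6] D. Eppstein, M. Overmars, G. Rote, and G. Woeginger, *Finding minimum area k-gons*, Discrete & Computational Geometry **7** (1992), 45–58.

[7] P. Erdős and G. Szekeres, *On some extremum problems in elementary geometry*, Ann. Univ. Sci. Budapest. Eötvös Sect. Math. **3–4** (1960/61), 53–62.

[8] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, Journal of Computer and System Sciences **63** (2001), 512–530.

[9] R. Z. Hwang, R. C. Chang, and R. C. T. Lee, *The searching over separators strategy to solve some NP-hard problems in subexponential time*, Algorithmica **9** (1993), 398–423.

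[10] C. Knauer and D. Werner, *Erdős–Szekeres and testing weak ε-nets are NP-hard in 3 dimensions – and what now?*, arXiv:1111.5979 (2011).

[11] D. Lichtenstein, *Planar formulae and their uses*, SIAM Journal on Computing **11** (1982), 329–343.

[12] R. J. Lipton and R. E. Tarjan, *A separator theorem for planar graphs*, SIAM Journal on Applied Mathematics **36** (1979), 177–189.

[13] K. Mehlhorn, S. Näher, M. Seel, R. Seidel, T. Schilz, S. Schirra, and C. Uhrig, *Checking geometric programs or verification of geometric structures*, Computational Geometry **12** (1999), 85–103.

[14] OpenAI, *Exponential PSD rank of positively shifted matching matrices*, preprint, github.com/openai/math (2026).

[15] M. Queyranne and L. A. Wolsey, *Optimum turn-restricted paths, nested compatibility, and optimum convex polygons*, CORE Discussion Paper 2016/20 (2016).

[16] T. Rothvoß, *The matching polytope has exponential extension complexity*, Journal of the ACM **64** (2017), article 41.

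[17] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, Journal of Computer and System Sciences **43** (1991), 441–466.

## Appendix

*Proof of Lemma 3.* We build a planar formula, draw it on a grid, and read off the options.

*The formula for one square.* Take four *port* variables $x=(x_1,\dots,x_4)$, one for each side, and a variable $y_\sigma$ for each pattern $\sigma$. Each implication "if $x=\sigma$ then $y_\sigma$" is a clause with five literals. Split it into three-literal clauses using auxiliary variables.

Draw the variable–clause incidence graph in a disc, with the ports on the boundary in the order of their sides. Replace the crossings by Lichtenstein's crossover gadget [11]. This gives a fixed formula with at most three literals per clause, drawn in the disc without crossings. The restrictions of its satisfying assignments to $(x,y)$ are exactly the pairs with $y_x=1$.

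*The formula for the array.* Put one such disc in every square. For each interior side, with facing ports $x$ and $x'$, add the clauses $x\vee\neg x'$ and $\neg x\vee x'$. These can be drawn without crossings, so that the drawing meets the side in two fixed points.

Next replace each variable with $r$ occurrences by $\max\{r,2\}$ duplicates joined in a small cycle of implication clauses. Give the original occurrences to distinct duplicates, in their cyclic order. The duplicates must take the same value, and the drawing still has no crossings. Every variable now has two or three occurrences, including one of each sign.

*The grid drawing.* The part of the drawing inside a square depends only on which of its sides lie on the boundary of the array. There are thus finitely many parts, independent of $N$. For a sufficiently large power of two $k$, each can be redrawn on a $k\times k$ grid of cells. Nodes occupy distinct cells, and edges are internally disjoint paths of cells that cross the sides of the squares at fixed positions.

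All degrees are at most three. We may therefore have the edges at a node leave through distinct sides of its cell, with two occurrences of the same sign leaving a variable through adjacent sides.

*The options.*

- A variable cell has an option *true*, claiming the sides of its negative occurrences, and an option *false*, claiming the sides of its positive occurrences.
- A clause cell has one option for each literal, claiming the side through which the corresponding edge leaves.
- An inner cell of an edge has two options, each claiming one of the two sides crossed by the edge.
- All other cells are blank.

An edge with $s$ inner cells crosses $s+1$ sides, and its inner cells must claim $s$ distinct ones. This can be done without conflict if and only if at most one of the two end cells claims its side.

Hence a choice of options in the variable and clause cells extends to a selection exactly when every clause chooses a true literal. The truth assignments arising from selections are thus precisely the satisfying assignments.

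Let $a(i,j,\sigma)$ be the option *true* of one duplicate of $y_\sigma$ in square $(i,j)$. For (a), set the ports according to the labeling, make $y_\sigma$ true only for the pattern shown, and extend to a satisfying assignment. For (b), read the labeling from the ports. $\square$
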